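# Moduli of continuity, the Szlenk index and monotone operators of type (NI)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximal monotone operator on a separable Asplund space need not be of type (NI). We show that a quantitative form of the Asplund property does imply type (NI) for single-valued operators with a matching modulus of continuity. If the Szlenk index of $X$ satisfies $\operatorname{Sz}(X,\varepsilon)=O(\varepsilon^{-q})$ with $1<q<2$, then every monotone map $X\to X^*$ with modulus $o(t^{q-1})$ on bounded sets is of type (NI), and $o$ cannot be replaced by $O$. On the James space $J_2$ the critical modulus is $t\log(1/t)$. On a Banach lattice, uniform continuity on bounded sets suffices if and only if there is no complemented copy of $\ell_1$. Among spaces with an unconditional basis, it therefore suffices exactly in the Asplund ones.

**Key Words.** maximal monotone operator, type (NI), representative function, Asplund space, Szlenk index, James space

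**AMS subject classification.** 47H05, 46B20, 46B42, 46N10

## 1 Introduction

Rockafellar's sum theorem [16] extends from reflexive spaces to general Banach spaces for maximal monotone operators of *type (NI)*. These are the operators whose representative functions have conjugates majorizing the duality product on all of $X^*\times X^{**}$. The class was introduced by Simons [17] and coincides with Gossez's type (D).

Boţ and Csetnek [6] derived the maximality of $S+A^*TA$ in separable Asplund spaces, under generalized interior point conditions, from a statement quoted from Eberhard and Borwein [6, Theorem 3]. It asserts that every maximal monotone operator is of type (NI) when $X^*$ is separable. This statement is false: there are counterexamples on $c_0$ [8] and on the James space [4]. By recent work of Yang [21] (see also [5]), the sum theorem itself fails on $c_0$.

The classical sufficient conditions for a maximal monotone operator $S:X\rightrightarrows X^*$ to be of type (NI) are the following:

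(i) $X$ is reflexive;

(ii) (cf. [10]): $S$ is the subdifferential of a proper, convex and lower semicontinuous function;

(iii) (cf. [3]): $S$ is linear, continuous and weakly compact;

(iv) (cf. [2, 3]): $S$ is linear and continuous, and $X$ is a Banach lattice without a complemented copy of $\ell_1$.

We ask whether the Asplund hypothesis of [6] contributes anything for nonlinear operators. *How regular must a monotone operator be for this hypothesis to force type (NI)?* We measure the Asplund property by the Szlenk index. For a monotone map $F:X\to X^*$ that is uniformly continuous on bounded sets, we prove that each of the following conditions implies type (NI):

(v) $X$ has summable Szlenk index;

(vi) $\operatorname{Sz}(X,\varepsilon)=O(\varepsilon^{-q})$ with $1<q<2$, and $F$ has modulus $o(t^{q-1})$ on bounded sets;

(vii) $X=J_2$, and $F$ has modulus $o(t\log(1/t))$ on bounded sets;

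(viii) $X$ is a Banach lattice without a complemented copy of $\ell_1$, for instance an Asplund lattice.

In (v) and (vi) we also allow operators $F+N_C$, with $F$ defined only on a closed convex set $C$. One explicit operator shows that $o$ cannot be replaced by $O$ in (vi) or (vii), and that mere continuity is insufficient in every nonreflexive space. To our knowledge these results are new.

The positive results use Kalton's method of interlacing indices [12]. The closest earlier work is that of Braga, Lancien, Petitjean and Procházka [7]. They relate the Szlenk index of $X$ to the concentration of maps from interlaced graphs into $X^*$, but do not consider monotone operators. We use a scalar version of the method with two indices, which also covers lattices, and an averaging over shifts, which produces the logarithm in (vii). The counterexample is built from the running maximum, as in Skorokhod's reflection map, and is estimated by the method of Young [22].

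## 2 Preliminaries

All Banach spaces are real. We regard $X$ as a subspace of $X^{**}$, write $\langle x^{**},x^*\rangle=x^{**}(x^*)$, and denote the closed unit ball by $B_X$. For a convex set $E$, the relation $0\in{}^{ic}E$ means that $\bigcup_{\lambda>0}\lambda E$ is a closed linear subspace. The normal cone operator of a closed convex set $C$ is $N_C$.

Let $S:X\rightrightarrows X^*$ be maximal monotone, with graph $G(S)$ and domain $D(S)$. A *representative function* of $S$ is a convex, norm lower semicontinuous function on $X\times X^*$ that majorizes the duality product and equals it on $G(S)$. An example is the *Fitzpatrick function*
$$\varphi_S(x,x^*)=\sup_{(z,z^*)\in G(S)}\{\langle x,z^*\rangle+\langle z,x^*\rangle-\langle z,z^*\rangle\}.$$
The operator $S$ is of *type (NI)* if
$$\inf_{(z,z^*)\in G(S)}\langle z-x^{**},z^*-x^*\rangle\le0\quad\text{for all }(x^*,x^{**})\in X^*\times X^{**}.$$

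**Theorem 1** *(cf. [13, Theorem 1.2], [14]) Let $S$ be maximal monotone with representative function $h$. Then $S$ is of type (NI) if and only if $h^*(x^*,x^{**})\ge\langle x^{**},x^*\rangle$ on $X^*\times X^{**}$, and if and only if $S$ is of Gossez type (D).*

**Theorem 2** *(cf. [20, Theorem 16 and Corollary 7]) Let $S:X\rightrightarrows X^*$ and $T:Y\rightrightarrows Y^*$ be maximal monotone of type (NI), and let $A:X\to Y$ be linear and continuous.*

*(a) If $0\in{}^{ic}\big(\operatorname{co}A(D(S))-\operatorname{co}D(T)\big)$, then $S+A^*TA$ is maximal monotone of type (NI).*

*(b) The range of $S$ is norm dense in $\operatorname{pr}_{X^*}(\operatorname{dom}\varphi_S)$.*

The *modulus* of a uniformly continuous map $F:E\to X^*$ on a bounded convex set $E$ is
$$\omega(t)=\sup\{\|Fx-Fy\|:x,y\in E,\ \|x-y\|\le t\}.$$
Such a map is bounded, and $\omega$ is nondecreasing, subadditive and continuous. If $F$ is defined on a convex set $C$, then $\omega_r$ denotes its modulus on $C\cap rB_X$, taken to be zero when this set is empty.

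For a weak\* compact set $K\subseteq X^*$ and $\varepsilon\ge0$, let $s_\varepsilon K$ consist of those $x^*\in K$ for which $\operatorname{diam}(K\cap V)\ge\varepsilon$ for every weak\* neighbourhood $V$ of $x^*$. This set is again weak\* compact. The *Szlenk index* $\operatorname{Sz}(X,\varepsilon)$ is the least ordinal $\xi$, if there is one, for which the transfinite iterate $s_\varepsilon^\xi B_{X^*}$ is empty. A separable space is Asplund exactly when these ordinals exist and are countable for all $\varepsilon>0$. We put
$$\Lambda_k=1+\sup\{\varepsilon_1+\dots+\varepsilon_k:\varepsilon_i\ge0,\ s_{\varepsilon_1}\cdots s_{\varepsilon_k}B_{X^*}\ne\emptyset\}.$$
The sequence $(\Lambda_k)$ is nondecreasing. If it is bounded, $X$ has *summable Szlenk index*. All subspaces of $c_0$ have this property (see [7]).

Let $1<p<\infty$. The *$p$-variation* of a real function $x$ on a linearly ordered set is the seminorm
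$$\operatorname{var}_p(x)=\sup_{n_0<\dots<n_l}\Big(\sum_{i=1}^l|x(n_i)-x(n_{i-1})|^p\Big)^{1/p}.$$
It does not increase under a nondecreasing change of variable, and it is unchanged by monotone interpolation between consecutive terms of a sequence. The *James space* $J_p$ consists of the null sequences with $\|x\|=\operatorname{var}_p(x)<\infty$. We use the following standard facts (see [7, Section 3]). The finitely supported sequences are dense. One has $J_p^{**}=J_p\oplus\mathbb R\mathbf 1$, and the norm one vectors $\chi_n=\mathbf 1_{\{1,\dots,n\}}$ converge weak\* to $\mathbf 1$. Finally, $J_p$ has an equivalent norm that is asymptotically uniformly smooth of power type $p$, so that
$$\operatorname{Sz}(J_p,\varepsilon)=O(\varepsilon^{-q}),\qquad 1/p+1/q=1.\tag{1}$$

Given an ultrafilter $\mathcal U$ on a set $I$ and a bounded function $\Phi:I^N\to\mathbb R$, we write
$$\operatorname*{Lim}_{i_1,\dots,i_N}\Phi=\lim_{i_1,\mathcal U}\cdots\lim_{i_N,\mathcal U}\Phi(i_1,\dots,i_N).$$
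This is the limit along the product ultrafilter, to which the words "almost all" will refer. It is linear and order preserving, and it commutes with continuous functions. Variables may be renamed, and variables that do not occur in $\Phi$ may be inserted or deleted. The order of the remaining variables matters.

## 3 Continuity conditions for type (NI)

We first reduce the failure of type (NI) to an inequality on a bounded set.

**Lemma 3** *Let $C\subseteq X$ be nonempty, closed and convex, and let $F:C\to X^*$ be monotone and continuous. Then $F+N_C$ is maximal monotone. If it is not of type (NI), there are $\delta,r>0$, $x^*\in X^*$ and a point $x^{**}$ in the weak\* closure of $C\cap rB_X$ such that*
$$\langle z-x^{**},Fz-x^*\rangle\ge\delta\quad\text{for all }z\in C.\tag{2}$$

**Proof.** Maximality is classical (cf. [16]), and we recall the argument. Let $(x,x^*)$ be monotonically related to $F+N_C$. Since the values of $N_C$ are cones, $(x,0)$ is monotonically related to the maximal monotone operator $N_C$. Hence $x\in C$. Testing at $x+s(y-x)$, with $y\in C$ and $s\downarrow0$, gives $x^*-Fx\in N_C(x)$.

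If type (NI) fails, there are $x^*,x^{**}$ and $\delta>0$ such that $\langle z-x^{**},Fz+n^*-x^*\rangle\ge\delta$ for all $(z,n^*)\in G(N_C)$. This gives (2), and also $\langle z-x^{**},n^*\rangle\ge0$ on $G(N_C)$.

Let $u^*\in X^*$ be bounded above on $C$, and let $\eta>0$. Choose $z_0\in C$ with $\langle z_0,u^*\rangle\ge\sup_Cu^*-\eta$. For every $\varepsilon>0$, the Brøndsted–Rockafellar theorem gives $(z,n^*)\in G(N_C)$ with $\|z-z_0\|\le\eta/\varepsilon$ and $\|n^*-u^*\|\le\varepsilon$. Thus
$$0\le\langle z-x^{**},n^*\rangle\le\sup_Cu^*-\langle x^{**},u^*\rangle+\eta+\varepsilon\|z_0-x^{**}\|.$$
Let $\varepsilon\downarrow0$ and then $\eta\downarrow0$. By separation, $x^{**}$ lies in the weak\* closure of $C$.

Let $V$ be a convex weak\* neighbourhood of $x^{**}$. By Goldstine's theorem, $0$ lies in the weak closure of the convex set $(C\cap V)-\|x^{**}\|B_X$, and hence in its norm closure. Therefore $V$ meets $C\cap rB_X$ for $r=\|x^{**}\|+1$. ■

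The next lemma is the main estimate. It does not require monotonicity.

**Lemma 4** *Let $E\subseteq rB_X$ be convex, and let $F:E\to X^*$ be uniformly continuous with modulus $\omega$. Let $\mathcal U$ be an ultrafilter on $I$, and let $x:I\times I\to E$. Suppose that $k\in\mathbb N$ and $\alpha\ge r$ satisfy, for $1\le l\le k$,*
$$\begin{aligned}\operatorname*{Lim}_{a_1,b_1,\dots,a_l,b_l,m}\Big\|\sum_{h=1}^l\big(x(b_h,m)-x(a_h,m)\big)\Big\|&\le\alpha,\\ \operatorname*{Lim}_{n,a_1,b_1,\dots,a_l,b_l}\Big\|\sum_{h=1}^l\big(x(n,b_h)-x(n,a_h)\big)\Big\|&\le\alpha.\end{aligned}\tag{3}$$
*If $\operatorname{Lim}_{n,m}\langle z-x(n,m),Fz\rangle\ge\delta$ for all $z\in E$, then $\delta\le7\alpha\,\omega(\alpha/k)$.*

**Proof.** Put $\eta=\alpha\,\omega(\alpha/k)$. For $\nu\in I^{2k}$ define
$$z(\nu)=\frac1{k^2}\sum_{i=1}^k\sum_{j=k+1}^{2k}x(\nu_i,\nu_j)\in E.$$
For $0\le i\le j\le2k$, let $g(i,j)$ be the iterated limit of $\langle x(n,m),Fz(\nu)\rangle$ in the order
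$$\nu_1,\dots,\nu_i,\ n,\ \nu_{i+1},\dots,\nu_j,\ m,\ \nu_{j+1},\dots,\nu_{2k}.\tag{4}$$

*Step 1.* Suppose that $H=\{i+1,\dots,i'\}$ lies in one of the halves $\{1,\dots,k\}$ and $\{k+1,\dots,2k\}$, and that $j\ge i'$. We claim that $|g(i',j)-g(i,j)|\le\eta$.

In the list $\nu_1,\dots,\nu_j,m,\nu_{j+1},\dots,\nu_{2k}$, replace each $\nu_h$ with $h\in H$ by the four variables $\nu_h',a_h,\nu_h,b_h$. Take limits in the resulting order. Put $\nu_h'=\nu_h$ for $h\notin H$, and set
$$y=\sum_{h\in H}\big(x(b_h,m)-x(a_h,m)\big).$$
The variables $a_h$ and $b_h$ are preceded by $h-1$ and $h$ entries of $\nu$, respectively. Both are preceded by exactly $h$ entries of $\nu'$. Hence
$$\operatorname{Lim}\langle y,Fz(\nu)\rangle=g(i',j)-g(i,j),\qquad\operatorname{Lim}\langle y,Fz(\nu')\rangle=0.$$
By (3), $\operatorname{Lim}\|y\|\le\alpha$. Since $H$ lies in one half, $k^2(z(\nu)-z(\nu'))$ is a sum of $k$ sums of one of the two forms in (3). Thus $\operatorname{Lim}\|z(\nu)-z(\nu')\|\le\alpha/k$, and the claim follows.

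Likewise $|g(i,j')-g(i,j)|\le\eta$ if $H=\{j+1,\dots,j'\}$ lies in one half and $i\le j$. For this, start from the list $\nu_1,\dots,\nu_i,n,\nu_{i+1},\dots,\nu_{2k}$ and use $y=\sum_{h\in H}(x(n,b_h)-x(n,a_h))$.

Passing from $(i,j)$ through $(i,2k)$ and $(k,2k)$ to $(2k,2k)$, we obtain
$$|g(i,j)-g(2k,2k)|\le3\eta\qquad(1\le i\le k<j\le2k).\tag{5}$$

*Step 2.* Fix $i,j$ as in (5) and use the order (4). Replace the entries $\nu_i,\nu_j$ of $\nu$ by $n,m$, and call the result $\nu''$. Then $\|z(\nu'')-z(\nu)\|\le4r/k$. After renaming variables, $\operatorname{Lim}\langle x(n,m),Fz(\nu'')\rangle$ equals $\operatorname{Lim}_\nu\langle x(\nu_i,\nu_j),Fz(\nu)\rangle$. Consequently
$$\Big|\operatorname*{Lim}_\nu\langle x(\nu_i,\nu_j),Fz(\nu)\rangle-g(i,j)\Big|\le r\omega(4r/k)\le4\eta.\tag{6}$$

Finally, apply the hypothesis to $z(\nu)$ and average (5) and (6) over $i,j$. This gives
$$\delta\le\operatorname*{Lim}_\nu\langle z(\nu),Fz(\nu)\rangle-g(2k,2k)\le7\eta.\qquad■$$

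The Szlenk index controls the sums in (3), by the usual argument with weak\* convergent trees (cf. [7, Proposition 2.3]).

**Lemma 5** *For every family $(x_n)_{n\in I}$ in $rB_X$, every ultrafilter on $I$ and every $l\in\mathbb N$,*
$$\operatorname*{Lim}_{a_1,b_1,\dots,a_l,b_l}\Big\|\sum_{i=1}^l(x_{b_i}-x_{a_i})\Big\|\le2r\Lambda_l.$$

**Proof.** Write $c_i=(a_i,b_i)$ and $d_i=x_{b_i}-x_{a_i}$. Choose $f_l(c_1,\dots,c_l)\in B_{X^*}$ norming $\sum_id_i$. Define $f_{i-1}(c_1,\dots,c_{i-1})$ recursively as the weak\* limit of $f_i$ with respect to $c_i$, and put $\varepsilon_i=\operatorname{Lim}\|f_i-f_{i-1}\|$. Since $\operatorname{Lim}_{c_i}\langle d_i,x^*\rangle=0$ for each fixed $x^*$,
$$\operatorname{Lim}\langle d_i,f_l\rangle=\operatorname{Lim}\langle d_i,f_i-f_{i-1}\rangle\le2r\varepsilon_i.$$
It remains to prove that $\sum_i\varepsilon_i\le\Lambda_l$.

Fix $0<\theta<1$, and put $K_l=B_{X^*}$ and $K_{i-1}=s_{\theta\varepsilon_i}K_i$. Suppose that $f_i\in K_i$ for almost all arguments, as is true for $i=l$. Then, for almost all $(c_1,\dots,c_{i-1})$, the functional $f_{i-1}$ is a weak\* limit of points of $K_i$ at distance at least $\theta\varepsilon_i$ from it. Hence it belongs to $K_{i-1}$. By induction $K_0\ne\emptyset$, so $\theta\sum_i\varepsilon_i\le\Lambda_l$. Let $\theta\uparrow1$. ■

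We can now prove the first main result.

**Theorem 6** *Let $C$ be a nonempty closed convex subset of a Banach space $X$. Let $F:C\to X^*$ be monotone and uniformly continuous on bounded sets, with*
$$\liminf_{k\to\infty}\Lambda_k\,\omega_r(\Lambda_k/k)=0\quad\text{for every }r>0.\tag{7}$$
*Then $F+N_C$ is maximal monotone of type (NI).*

**Proof.** The operator is maximal monotone by Lemma 3. Suppose it is not of type (NI), and take $\delta,r,x^*,x^{**}$ from that lemma. Choose a family $(x_n)$ in $E=C\cap rB_X$ that converges weak\* to $x^{**}$ along an ultrafilter. By Lemma 5, the map $x(n,m)=x_n$ satisfies (3) with $\alpha=2r\Lambda_k$. Lemma 4, applied to $F-x^*$, gives
$$\delta\le14r\Lambda_k\,\omega_r(2r\Lambda_k/k)\le14r\lceil2r\rceil\Lambda_k\,\omega_r(\Lambda_k/k)$$
for every $k$. This contradicts (7). ■

**Corollary 7** *Let $C\subseteq X$ be nonempty, closed and convex, and let $F:C\to X^*$ be monotone and uniformly continuous on bounded sets. Then (7) holds, and $F+N_C$ is of type (NI), in each of the following cases:*

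*(a) $X$ has summable Szlenk index;*

*(b) $\operatorname{Sz}(X,\varepsilon)=O(\varepsilon^{-q})$ with $1<q<2$, and $\liminf_{t\downarrow0}\omega_r(t)/t^{q-1}=0$ for every $r>0$.*

**Proof.** Case (a) is immediate. In case (b), choose $c$ with $\operatorname{Sz}(X,\varepsilon)\le c\varepsilon^{-q}$ for $0<\varepsilon\le2$. Suppose that $s_{\varepsilon_1}\cdots s_{\varepsilon_k}B_{X^*}\ne\emptyset$, and that $\varepsilon>0$ is the $j$-th largest of the $\varepsilon_i$. Then $s_\varepsilon^jB_{X^*}\ne\emptyset$, so $\varepsilon\le(c/j)^{1/q}$. Summing over $j$ gives $\Lambda_k=O(k^{1-1/q})$. With $t_k=k^{-1/q}$ we obtain
$$\Lambda_k\,\omega_r(\Lambda_k/k)=O\big(\omega_r(t_k)/t_k^{q-1}\big).$$
Since $\omega_r$ is nondecreasing and $t_{k+1}/t_k\to1$, condition (7) follows. ■

In a lattice no restriction on the growth of the Szlenk index is needed. Here we use both indices in Lemma 4.

**Theorem 8** *For a Banach lattice $X$ the following are equivalent:*

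*(i) $X$ has no complemented subspace isomorphic to $\ell_1$;*

*(ii) every monotone map $F:X\to X^*$ that is uniformly continuous on bounded sets is of type (NI).*

*In particular, (ii) holds in every Asplund Banach lattice and in every space $C(K)$.*

**Proof.** Assume (i). Then $X^*$ has order continuous norm, so its order intervals are weakly compact [15, Sections 2.3 and 2.4]. By the Mackey–Arens theorem, the seminorms
$$\xi\mapsto\langle|\xi|,f\rangle=\sup_{|u^*|\le f}|\langle\xi,u^*\rangle|,\qquad f\in X^*_+,$$
define a topology on $X^{**}$ whose dual is $X^*$. Put $P_\rho=X_+\cap\rho B_X$. If $\xi\in X_+^{**}$ and $\|\xi\|\le\rho$, then
$$\langle\xi,u^*\rangle\le\rho\|(u^*)^+\|=\sup_{P_\rho}u^*\quad\text{for all }u^*\in X^*.$$
Hence $\xi$ lies in the closure of $P_\rho$ for this topology.

Suppose that a map $F$ as in (ii) is not of type (NI). After subtracting a constant from $F$, we have $\langle z-\xi,Fz\rangle\ge\delta>0$ on $X$ for some $\xi\in X^{**}$. Fix $\rho>\|\xi\|$. We choose $u_n,v_n\in P_\rho$ recursively and write
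$$x(n,m)=x(m,n)=\bigwedge_{i=n}^mu_i-\bigwedge_{i=n}^mv_i\qquad(n\le m).$$
At step $n$, let $E_n$ be the finite set of convex combinations of the points $x(i,j)$, $i,j<n$, whose coefficients are multiples of $1/n!$. Put $f_n=\sum_{z\in E_n}|Fz|$, and choose $u_n,v_n\in P_\rho$ with
$$\big\langle|u_n-\xi^+|+|v_n-\xi^-|,f_n\big\rangle\le2^{-n}.$$

The sets $E_n$ increase, and their union is dense in $E=\operatorname{co}\{x(n,m):n,m\in\mathbb N\}\subseteq2\rho B_X$. For $m\ge n$,
$$|x(n,m)-\xi|\le\sum_{i=n}^m\big(|u_i-\xi^+|+|v_i-\xi^-|\big).$$
Therefore $|\langle x(n,m)-\xi,Fz\rangle|\le2^{1-n}$ for $z\in E_n$. Fix a free ultrafilter on $\mathbb N$. By density and the continuity of $F$,
$$\operatorname*{Lim}_{n,m}\langle z-x(n,m),Fz\rangle=\langle z-\xi,Fz\rangle\ge\delta\qquad(z\in E).$$

Only increasing tuples matter in (3). The element $U(n,m)=\bigwedge_{i=n}^mu_i$ increases with $n$ and decreases with $m$. For $n<a_1<b_1<\dots<b_l<m$ we thus have
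$$0\le\sum_h\big(U(b_h,m)-U(a_h,m)\big)\le u_m,\qquad0\le\sum_h\big(U(n,a_h)-U(n,b_h)\big)\le u_n.$$
The same holds for the $v_i$. Hence (3) is satisfied with $\alpha=2\rho$ for every $k$. Lemma 4 gives $\delta\le14\rho\,\omega_{2\rho}(2\rho/k)\to0$, a contradiction.

The converse uses a known linear example of Gossez's kind (cf. [3, 11]). Let $P:X\to\ell_1$ be a continuous linear surjection, and define $Q:\ell_1\to c_0\subseteq\ell_\infty$ by $(Qy)(n)=\sum_{j\ge n}y(j)$. With $\sigma=\sum_jy(j)$ we have $\langle y,Qy\rangle\ge\sigma^2/2$, so $F=P^*QP$ is monotone. Since $P^{**}$ is onto, we can choose $x^{**}$ such that $P^{**}x^{**}$ is a Banach limit. For $z\in X$ and $y=Pz$,
$$\langle z-x^{**},Fz-P^*\mathbf 1\rangle\ge\sigma^2/2-\sigma+1\ge1/2.$$
Thus $F$ is not of type (NI). ■

For spaces with an unconditional basis, the hypothesis of [6] is therefore exactly the right one for this class of operators.

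**Corollary 9** *A Banach space $X$ with an unconditional basis is an Asplund space if and only if every monotone map $X\to X^*$ that is uniformly continuous on bounded sets is of type (NI).*

**Proof.** Both properties are preserved by equivalent renorming, and $X$ has an equivalent lattice norm. By James's theorem [1, Section 3.3], $X^*$ is separable if and only if $X$ has no complemented copy of $\ell_1$. Apply Theorem 8. ■

Theorem 2(a) now gives a valid form of the sum rule of [6].

**Corollary 10** *Suppose that each of the operators $S:X\rightrightarrows X^*$ and $T:Y\rightrightarrows Y^*$ is one of the following:*

*(a) an operator $F+N_C$ as in Theorem 6;*

*(b) an everywhere defined monotone map, uniformly continuous on bounded sets, on a Banach lattice without a complemented copy of $\ell_1$;*

*(c) any other maximal monotone operator of type (NI), such as a subdifferential.*

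*If $A:X\to Y$ is linear and continuous and $0\in{}^{ic}\big(\operatorname{co}A(D(S))-\operatorname{co}D(T)\big)$, then $S+A^*TA$ is maximal monotone of type (NI).*

We also obtain approximate solutions of variational inequalities without weak compactness.

**Corollary 11** *Let $C\subseteq X$ be nonempty, bounded, closed and convex. Let $F$ be as in Theorem 6 or as in Corollary 10(b). Then for every $\varepsilon>0$ there is $x\in C$ such that*
$$\langle y-x,Fx\rangle\ge-\varepsilon\|y-x\|\quad\text{for all }y\in C.$$

**Proof.** By Theorem 6 or Corollary 10, $S=F+N_C$ is of type (NI). If $C\subseteq rB_X$ and $x_0\in C$, then for every $x^*\in X^*$,
$$\varphi_S(x_0,x^*)\le\langle x_0,Fx_0\rangle+r\|x^*-Fx_0\|<\infty.$$
By Theorem 2(b), the range of $S$ is dense in $X^*$. Choose $x$ such that $Sx$ contains an element of norm at most $\varepsilon$. ■

**Remark 1** *In Corollary 10 one cannot allow either operator to be an arbitrary maximal monotone operator. Indeed, one summand in Yang's example on $c_0$ [21] is linear of rank one. For sums of two operators with closed convex domains, maximality alone is due to Voisei [19].*

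## 4 Sharpness of the conditions

For $x\in\ell_\infty$ put $M_0(x)=-1$, and for $n\ge1$ define
$$M_n(x)=\max\{-1,x(1),\dots,x(n)\},\qquad(Rx)(n)=M_n(x)-M_{n-1}(x).$$
Write $M_\infty(x)=\sup_nM_n(x)$. Then $Rx\ge0$ and $\|Rx\|_1=1+M_\infty(x)\le1+\|x\|_\infty$. The following inequality is a discrete form of a familiar estimate for reflection maps (cf. [18]).

**Lemma 12** *The map $R:\ell_\infty\to\ell_1$ is norm continuous, and for all $x,x'\in\ell_\infty$,*
$$\langle x-x',Rx-Rx'\rangle\ge\tfrac12\big(M_\infty(x)-M_\infty(x')\big)^2.\tag{8}$$

**Proof.** Each coordinate of $Rx$ and the number $\|Rx\|_1$ depend continuously on $x$. Norm continuity follows from Scheffé's lemma.

Put $w(n)=M_n(x)-M_n(x')$, so that $w(0)=0$. We have $x(n)\le M_n(x)$, with equality when $(Rx)(n)>0$, and likewise for $x'$. Hence
$$\big(x(n)-x'(n)-w(n)\big)\big((Rx)(n)-(Rx')(n)\big)\ge0.$$
The $n$-th term on the left of (8) is therefore at least
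$$w(n)\big(w(n)-w(n-1)\big)\ge\tfrac12\big(w(n)^2-w(n-1)^2\big).$$
Sum over $n$. ■

**Proposition 13** *On every nonreflexive Banach space $X$ there is a norm continuous monotone map $F:X\to X^*$ that is bounded on bounded sets and is not of type (NI).*

**Proof.** By the Eberlein–Šmulian theorem, some sequence $(g_n)$ in $B_{X^*}$ has no weak cluster point. Let $g$ be its weak\* limit along a free ultrafilter $\mathcal U$. There is $x^{**}$ with $\lim_{\mathcal U}\langle x^{**},g_n-g\rangle=-2$. Let $(f_n)$ enumerate those $g_n-g$ on which $x^{**}$ is at most $-1$. Since $0$ is a weak\* cluster point of $(f_n)$,
$$\langle x^{**},f_n\rangle\le-1\ \text{ for all }n,\qquad\sup_n\langle x,f_n\rangle\ge0\ \text{ for all }x\in X.\tag{9}$$

Define $B:X^{**}\to\ell_\infty$ by $B\xi=(\langle\xi,f_n\rangle)_n$, and put $Fx=\sum_n(RBx)(n)f_n$. This map is bounded on bounded sets, and it is continuous and monotone by Lemma 12. By (9), we have $RBx^{**}=0$, $M_\infty(Bx^{**})=-1$, and $M_\infty(Bx)\ge0$ for $x\in X$. Now (8) gives $\langle x-x^{**},Fx\rangle\ge1/2$ on $X$. ■

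On the James spaces the same operator attains the critical modulus. For $0<t\le1$ put
$$\gamma_p(t)=\begin{cases}t,&1<p<2,\\ t\log(e/t),&p=2,\\ t^{1/(p-1)},&p>2.\end{cases}$$

**Theorem 14** *Let $1<p<\infty$.*

*(a) The map $R:J_p\to\ell_1\subseteq J_p^*$ is maximal monotone and is not of type (NI). As a map into $J_p^*$, it satisfies $\omega_r(t)=O(\gamma_p(t))$ for every $r>0$.*

*(b) Let $F:J_p\to J_p^*$ be monotone and uniformly continuous on bounded sets. If $\liminf_{t\downarrow0}\omega_r(t)/\gamma_p(t)=0$ for every $r>0$, then $F$ is of type (NI).*

**Proof.** (a) The coordinate functionals and $x^{**}=-\mathbf 1$ satisfy (9). In view of Lemma 3 and the preceding proof, only the modulus remains to be estimated.

Let $\|x\|,\|x'\|\le r$, put $h=x-x'$, and suppose that $\|h\|\le t\le1$. Fix $N$ and put $w(n)=M_n(x)-M_n(x')$ for $0\le n\le N$. We claim that
$$\sum_{n=1}^N|w(n)-w(n-1)|\le2(1+r),\qquad\operatorname{var}_p(w)\le2t.\tag{10}$$
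The first bound follows from $\|Rx\|_1,\|Rx'\|_1\le1+r$.

The second is the Lipschitz property of reflection in $p$-variation (cf. [9]), which can be seen as follows. Set $x'(0)=-1$ and $h(0)=0$. The extended sequence $h$ has $p$-variation at most $2t$. Let $\theta_s(n)$ be the first index at which $x'+sh$ attains its maximum over $\{0,\dots,n\}$. It is nondecreasing in $n$ and piecewise constant in $s$. Differentiating the maximum with respect to $s$ gives $w=\int_0^1h\circ\theta_s\,ds$, which proves (10).

Now let $y\in B_{J_p}$ be supported in $\{1,\dots,N\}$. To a partition $0=n_0<\dots<n_{k+1}=N$ associate the sum
$$\sum_{i=1}^{k+1}y(n_i)\big(w(n_i)-w(n_{i-1})\big).$$
The finest partition gives $\langle y,Rx-Rx'\rangle$, and the coarsest gives a number of absolute value at most $2t$. Deleting $n_i$, where $1\le i\le k$, changes the sum by $a_ib_i$ in absolute value, where
$$a_i=|y(n_{i+1})-y(n_i)|,\qquad b_i=|w(n_i)-w(n_{i-1})|.$$
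By (10), each of the inequalities
$$a_i>(3/k)^{1/p},\qquad b_i>2t(3/k)^{1/p},\qquad b_i>6(1+r)/k$$
holds for fewer than $k/3$ indices. So there is an index for which none holds. Following Young [22], we delete such a point and repeat. Taking the supremum over $y$ and $N$ gives
$$\|Rx-Rx'\|\le2t+18(1+r)\sum_{k\ge1}k^{-1/p}\min\{tk^{-1/p},k^{-1}\}.$$
With $q=p/(p-1)$, the series equals
$$t\sum_{k\le t^{-q}}k^{-2/p}+\sum_{k>t^{-q}}k^{-1-1/p}=O(\gamma_p(t)).$$

(b) If $p<2$, the subadditivity of $\omega_r$ forces $F$ to be constant, and hence of type (NI). If $p>2$, apply (1) and Corollary 7(b), noting that $q-1=1/(p-1)$.

Let $p=2$, and suppose that (2) holds on $J_2$. Write $x^{**}=x_0+\lambda\mathbf 1$ with $x_0\in J_2$. Replacing $F$ by $z\mapsto\lambda\big(F(x_0+\lambda z)-x^*\big)$ preserves the hypothesis on the moduli. We may thus assume that
$$\langle z-\mathbf 1,Fz\rangle\ge\delta\qquad(z\in J_2).\tag{11}$$
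We shall bound $\omega=\omega_1$ from below.

*Step 1.* Fix a free ultrafilter on $\mathbb N$ and an integer $k$ with $\omega(2/k)\le\delta/2$. For $\nu\in\mathbb N^k$ put $z(\nu)=k^{-1}\sum_i\chi_{\nu_i}$. For $0\le i\le k$, let $g(i)$ be the iterated limit of $\langle\chi_n,Fz(\nu)\rangle$ in the order $\nu_1,\dots,\nu_i,n,\nu_{i+1},\dots,\nu_k$. Replacing $\nu_i$ by $n$, as in (6), gives
$$\Big|\operatorname*{Lim}_\nu\langle\chi_{\nu_i},Fz(\nu)\rangle-g(i)\Big|\le\omega(2/k)\qquad(1\le i\le k).$$
Since $\chi_n\to\mathbf 1$ weak\*, (11) yields $k^{-1}\sum_{i=1}^kg(i)-g(k)\ge\delta/2$. Hence there is $i_0<k$ with
$$g(i_0)-g(k)\ge\delta/2.\tag{12}$$

*Step 2.* Let $w:\{0,\dots,N\}\to\mathbb Z$ and $y:\{0,\dots,N\}\to\mathbb R$ vanish at $0$ and $N$, and let $w$ have total variation at most $2k$. Write $\Delta y(j)=y(j)-y(j-1)$. We claim that
$$\frac\delta2\Big|\sum_{j=1}^Nw(j)\Delta y(j)\Big|\le(2k+1)\operatorname{var}_2(y)\,\omega\big(2\operatorname{var}_2(w)/k\big).\tag{13}$$

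Write $w=u-v$, where $u,v$ are nondecreasing with values in $\{0,\dots,k\}$. Let $\pi$ be the nearest point projection of $\mathbb R$ onto $[i_0,k]$. For an integer $\sigma$ with $|\sigma|\le k$, put $u_\sigma=\pi(u+\sigma)$ and $v_\sigma=\pi(v+\sigma)$. Then
$$u_\sigma-v_\sigma=\int_0^1w\cdot\mathbf 1_{[i_0,k]}\big(\sigma+su+(1-s)v\big)\,ds.$$
Since $su+(1-s)v$ is nondecreasing, each integrand equals $w$ on an interval and vanishes outside it. As $\max|w|\le\operatorname{var}_2(w)$, it follows that $\operatorname{var}_2(u_\sigma-v_\sigma)\le2\operatorname{var}_2(w)$.

Take variables $n_0,\dots,n_N$ in this order. Insert the entries of two $k$-tuples $\nu,\nu'$, each in its natural order, so that $n_j$ is preceded by exactly $u_\sigma(j)$ entries of $\nu$ and $v_\sigma(j)$ entries of $\nu'$. In each gap, including the two outer ones, let the two tuples use initial segments of one common list of variables.

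For increasing values of the variables, the sequence $k(z(\nu')-z(\nu))$ equals $u_\sigma(j)-v_\sigma(j)$ at $n_j$. It is monotone between consecutive $n_j$ and vanishes outside $[n_0,n_N]$. Hence
$$\|z(\nu)-z(\nu')\|\le2\operatorname{var}_2(w)/k.$$
The vector $\sum_j\Delta y(j)\chi_{n_j}$ has norm $\operatorname{var}_2(y)$. Pairing it with $Fz(\nu)-Fz(\nu')$ and taking the iterated limit gives
$$\Big|\sum_j\Delta y(j)\big(g(u_\sigma(j))-g(v_\sigma(j))\big)\Big|\le\operatorname{var}_2(y)\,\omega\big(2\operatorname{var}_2(w)/k\big).\tag{14}$$

For an integer $0\le a<k$, telescoping gives
$$\sum_{\sigma=-k}^k\big(g(\pi(a+1+\sigma))-g(\pi(a+\sigma))\big)=g(k)-g(i_0).$$
Therefore $\sum_\sigma\big(g(u_\sigma(j))-g(v_\sigma(j))\big)=w(j)\big(g(k)-g(i_0)\big)$. Summing (14) over $\sigma$ and using (12) proves (13).

*Step 3.* Let $V,W\in C^1[0,1]$ vanish at both endpoints, with $\int_0^1|W'|\le1$. For large $k\ge N$, inequality (13) applies to $y(j)=V(j/N)$ and $w(j)=\lfloor kW(j/N)\rfloor$. Divide by $2k$, let $k\to\infty$, and then let $N\to\infty$. We obtain
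$$\frac\delta4\Big|\int_0^1WV'\Big|\le\operatorname{var}_2(V)\,\omega\big(2\operatorname{var}_2(W)\big).\tag{15}$$

We use lacunary sums of the kind considered in [22]:
$$V(s)=\sum_{j=1}^m2^{-j}\sin(2\pi4^js),\qquad W(s)=\frac{2^{-m}}8\sum_{j=1}^m2^{-j}\big(\cos(2\pi4^js)-1\big),$$
where $\pi$ now denotes the usual constant. Then $\int_0^1|W'|\le1$ and $\int_0^1WV'=\pi m2^{-m}/8$. There is an absolute constant $L$ such that
$$\sum_{j\ge1}2^{-j}\min\{2,2\pi4^j\tau\}\le L\sqrt\tau\qquad(0<\tau\le1).$$
Consequently $\operatorname{var}_2(V)\le L$ and $\operatorname{var}_2(W)\le L2^{-m}/8$. By (15),
$$\omega(L2^{-m}/4)\ge\frac{\pi\delta}{32L}\,m2^{-m}\quad\text{for every }m.$$
Since $\omega$ is nondecreasing, $\liminf_{t\downarrow0}\omega(t)/\gamma_2(t)>0$. This contradicts the hypothesis. ■

**Remark 2** *(a) For $1<q<2$, take $p=q/(q-1)$. By (1) and Theorem 14(a), the condition on the modulus in Corollary 7(b) cannot be weakened to $\omega_r(t)=O(t^{q-1})$. For $q>2$, the same theorem shows that the bound $\operatorname{Sz}(X,\varepsilon)=O(\varepsilon^{-q})$ does not force type (NI) even for maps that are Lipschitz on bounded sets. For $q=2$ we have determined the critical modulus of $J_2$ only, and make no claim about all spaces with this Szlenk bound.*

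*(b) By Proposition 13, uniform continuity on bounded sets cannot be replaced by continuity in Corollary 7(a) or Theorem 8 for any nonreflexive space.*

*(c) The lattice assumption in Theorem 8 and the unconditional basis in Corollary 9 cannot be dropped. For $p\ge2$, the space $J_p$ is a separable Asplund space on which every continuous linear monotone operator is of type (NI), by Theorem 14(b). Nevertheless $R$ is uniformly continuous on its bounded sets and is not of type (NI).*

## References

[1] F. Albiac, N.J. Kalton (2006): *Topics in Banach Space Theory*, Springer, New York.

[2] H.H. Bauschke (1996): *Projection Algorithms and Monotone Operators*, PhD thesis, Simon Fraser University.

[3] H.H. Bauschke, J.M. Borwein (1999): *Maximal monotonicity of dense type, local maximal monotonicity, and monotonicity of the conjugate are all the same for continuous linear operators*, Pacific Journal of Mathematics 189, 1–20.

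[4] H.H. Bauschke, J.M. Borwein, X. Wang, L. Yao (2012): *Construction of pathological maximally monotone operators on non-reflexive Banach spaces*, Set-Valued and Variational Analysis 20, 387–415.

[5] R.I. Boţ (2026): *Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator*, arXiv:2609.13906.

[6] R.I. Boţ, E.R. Csetnek (2008): *Weak regularity conditions for maximal monotonicity in separable Asplund spaces*, preprint.

[7] B.M. Braga, G. Lancien, C. Petitjean, A. Procházka (2019): *On Kalton's interlaced graphs and nonlinear embeddings into dual Banach spaces*, arXiv:1909.12132.

[8] O. Bueno, B.F. Svaiter (2013): *A non-type (D) operator in $c_0$*, Mathematical Programming 139, 81–88.

[9] A. Falkowski, L. Słomiński (2015): *Stochastic differential equations with constraints driven by processes with bounded $p$-variation*, Probability and Mathematical Statistics 35, 343–365.

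[10] J.-P. Gossez (1971): *Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs*, Journal of Mathematical Analysis and Applications 34, 371–395.

[11] J.-P. Gossez (1972): *On the range of a coercive maximal monotone operator in a nonreflexive Banach space*, Proceedings of the American Mathematical Society 35, 88–92.

[12] N.J. Kalton (2007): *Coarse and uniform embeddings into reflexive spaces*, Quarterly Journal of Mathematics 58, 393–414.

[13] M. Marques Alves, B.F. Svaiter (2009): *A new old class of maximal monotone operators*, Journal of Convex Analysis 16, 881–890. Numbering as in arXiv:0805.4597.

[14] M. Marques Alves, B.F. Svaiter (2010): *On Gossez type (D) maximal monotone operators*, Journal of Convex Analysis 17, 1077–1088.

[15] P. Meyer-Nieberg (1991): *Banach Lattices*, Springer, Berlin.

[16] R.T. Rockafellar (1970): *On the maximality of sums of nonlinear monotone operators*, Transactions of the American Mathematical Society 149, 75–88.

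[17] S. Simons (1996): *The range of a monotone operator*, Journal of Mathematical Analysis and Applications 199, 176–201.

[18] H. Tanaka (1979): *Stochastic differential equations with reflecting boundary condition in convex regions*, Hiroshima Mathematical Journal 9, 163–177.

[19] M.D. Voisei (2008): *Calculus rules for maximal monotone operators in general Banach spaces*, Journal of Convex Analysis 15, 73–85.

[20] M.D. Voisei, C. Zălinescu (2009): *Strongly-representable monotone operators*, Journal of Convex Analysis 16, 1011–1033. Numbering as in arXiv:0802.3640.

[21] W. Yang (2026): *Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification*, arXiv:2609.10487.

[22] L.C. Young (1936): *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Mathematica 67, 251–282.
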